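# A SHORT PROOF OF THE CONSISTENCY OF THE FENCE METHOD

Claude

*Autonomous unpublished manuscript*

The fence method of Jiang, Rao, Gu and Nguyen selects the simplest model whose lack of fit lies within a given margin of the best one. Their main theorem states that, with probability tending to one, the selected model is a true model of minimum dimension. We give a short, self-contained proof of this theorem. The analytic part is one quadratic inequality, applied at one point. The remainder is one expansion, together with the observation that the best-fitting model lies within the fence of every model. Consistency of the forward–backward fence follows at once. We also show by an example that, of the two descriptions of the scale of the fence in the original paper, the theorem must be read with the one that its proof uses.

**1. Introduction.** In his book of 1946, Harald Cramér showed how to locate a root of the likelihood equation without solving it: expand the score about the true parameter, and check that it changes sign across a small interval (Cramér [3]). In several dimensions the interval becomes a ball, and one checks that the likelihood is smaller on the whole boundary than at the center (e.g., Lehmann and Casella [9], Chapter 6). Estimates of this kind enter the theory of model selection, where one needs to know how much a model gains from having its parameters fitted. See Nishii [12] and Sin and White [14] for the case of information criteria.

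For mixed models, where a likelihood may be unavailable and the sample size ambiguous, Jiang, Rao, Gu and Nguyen [7] proposed an alternative to information criteria. Their *fence* retains the models $M$ for which

$$\hat Q_M\le \hat Q_{\tilde M}+c_n\hat\sigma_{M,\tilde M},\tag{1}$$

and selects the simplest of them. Here $\hat Q_M$ is a minimized lack of fit, $\tilde M$ is the best-fitting model, $\hat\sigma_{M,\tilde M}$ is an estimated scale and $c_n$ is a tuning constant. Jiang, Nguyen and Rao [6] later simplified the adaptive choice of $c_n$. Reviews are given by Jiang [5] and by Müller, Scealy and Welsh [11]. Zheng, Ferrari and Yang [15] studied a related set of models, defined by likelihood ratio tests against a full model.

The main result about (1) is its consistency, Theorem 1 of [7]. The original proof is the only one known to us at this generality. It has four stages: (i) a cubic expansion is bounded term by term over a sphere, whose radius is tuned to a prescribed error probability, to get the rate of the estimator; (ii) a second round of bounds, which involves the largest eigenvalue of the expected Hessian, converts this rate into a bound on the gain from fitting; (iii) $\tilde M$ is shown to be true; and (iv) the probabilities of wrong inclusion and wrong exclusion are each decomposed over the possible values of $\tilde M$.

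We replace (i) and (ii) by a single inequality, (6) below, at the point that minimizes the lack of fit over a small ball. This inequality shows that the point is the estimator, and its middle term is the gain to be bounded. No radius has to be tuned, and no upper bound on the expected Hessian is needed. For (iii) and (iv), we keep the pairwise comparisons of [7] but apply them only to fences around fixed true models. The random model $\tilde M$ lies within all of these fences by definition, so it needs no probability estimate of its own.

The tools are classical. Comparing a criterion at its minimizer with its value at the target, through a quadratic expansion, goes back at least to Chernoff [2]; see also Andrews [1]. Bounding the gain by the squared gradient is, up to a constant, a local form of the inequality of Polyak [13]. Mei, Bai and Montanari [10] used local strong convexity to control minimizers of nonconvex empirical risks. Other routes to the rate of an estimator rest on global convexity (Hjort and Pollard [4]), which is not assumed here, or on a fixed point theorem (Kuchibhotla [8]). None of these results is invoked below. The proof uses only calculus and Chebyshev's inequality.

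Section 2 describes the procedure, and Section 3 states the assumptions and results. Section 4 gives an example concerning the scale in (1). Section 5 contains some remarks, and the proofs are in Section 6.

**2. The fence method.** A case to keep in mind is the choice of fixed covariates in a linear mixed model. Each candidate $M$ specifies a design matrix $X_M$, and its lack of fit at the coefficient vector $t$ may be measured by $|y-X_Mt|^2$. The candidate is true if $\mathrm E(y)$ lies in the column space of $X_M$, whether or not some columns are redundant.

In general, let $\mathcal M$ be a fixed finite set of candidate models, and let $\mathcal T\subset\mathcal M$ be the nonempty set of true ones. The others are called incorrect. Model $M$ has a dimension $|M|$ and a lack of fit $Q_M(t)$, which depends on the data and on a parameter $t\in\Theta_M\subset\mathbb R^{p_M}$. Let $\theta_M$ minimize $\mathrm E\{Q_M(t)\}$ and let $\hat\theta_M$ minimize $Q_M(t)$. As in [7], these are understood to be interior points of $\Theta_M$. Suppressing the dependence on $n$, write

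$$Q_M=Q_M(\theta_M),\qquad \hat Q_M=Q_M(\hat\theta_M),\qquad \Delta_{M,T}=\mathrm E(Q_M)-\mathrm E(Q_T).$$

The defining property of a lack of fit in [7] is that every true model attains the smallest expected value. Thus $\Delta_{M,T}=0$ when $M,T\in\mathcal T$.

2.1. *The selected model.* Given nonnegative statistics $\hat\sigma_{M,T}$, define the fence around any $T\in\mathcal M$ by

$$\mathcal F(T)=\{M\in\mathcal M:\hat Q_M\le\hat Q_T+c_n\hat\sigma_{M,T}\},$$

where $c_n>0$. Let $\tilde M$ be any minimizer of $\hat Q_M$ over $\mathcal M$, so that (1) says $M\in\mathcal F(\tilde M)$. The selected model $M_0$ is a member of $\mathcal F(\tilde M)$ of least dimension, with ties resolved in favor of the smaller $\hat Q_M$.

2.2. *The scale $\sigma_{M,T}$.* The statistic $\hat\sigma_{M,T}$ estimates a nonrandom scale $\sigma_{M,T}$, which we take to be the standard deviation of $Q_M-Q_T$. By Chebyshev's inequality,

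$$Q_M-Q_T=\Delta_{M,T}+O_{\mathrm P}(\sigma_{M,T}).\tag{2}$$

In [7] the scale is introduced as the standard deviation of the fitted difference $\hat Q_M-\hat Q_T$, and is then approximated by that of $Q_M-Q_T$. The proof there (Section 7.2) relies on (2). Our results likewise hold for any scale that satisfies (2), including the standard deviation of the fitted difference whenever it does. Section 4 shows that, for the latter scale, the theorem can fail if (2) is dropped.

2.3. *The forward–backward fence.* Suppose that the candidates are formed by choosing terms, fixed or random, from a finite list. A model that contains a true model is then true, and $\tilde M$ is taken to be the full model. The forward–backward (F-B) fence of [7] adds terms greedily until the current model belongs to $\mathcal F(\tilde M)$, which happens at the latest at the full model. It then deletes terms one at a time, for as long as this is possible without leaving $\mathcal F(\tilde M)$. Denote the final model by $M_0^\dagger$.

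**3. Consistency of the fence and the F-B fence.** The following are Assumptions A1–A6 of [7] in our notation. The first four apply to every $M\in\mathcal M$. Let $g_M$ be the gradient of $Q_M(\cdot)$ at $\theta_M$, and let $H_M(t)$ be its Hessian at $t$.

ASSUMPTION A1. The function $Q_M(\cdot)$ is of class $C^3$, and $\mathrm E(g_M)=0$.

ASSUMPTION A2. For some constant $B_M$, $|t|>B_M$ implies $Q_M(t)>Q_M(\theta_M)$.

ASSUMPTION A3. The function $Q_M(\cdot)$ has exactly one stationary point.

ASSUMPTION A4. For some $a_n\to\infty$ and $0\le\gamma<1$, both $g_M-\mathrm E(g_M)$ and $H_M(\theta_M)-\mathrm E\{H_M(\theta_M)\}$ are $O_{\mathrm P}(a_n^\gamma)$. For large $n$, the eigenvalues of $a_n^{-1}\mathrm E\{H_M(\theta_M)\}$ are bounded away from $0$ and $\infty$. The third derivatives of $Q_M(\cdot)$ are $O_{\mathrm P}(a_n)$ uniformly over a ball of fixed radius $\delta_M>0$ about $\theta_M$.

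Put $b_n=a_n^{2\gamma-1}$.

ASSUMPTION A5. We have $c_n\to\infty$. If $T$ is true and $M$ is incorrect, then $\Delta_{M,T}>0$, $b_n=O(\sigma_{M,T})$ and $c_n\sigma_{M,T}=o(\Delta_{M,T})$.

ASSUMPTION A6. If $T$ is true and $M$ is incorrect, then $0<\hat\sigma_{M,T}=O_{\mathrm P}(\sigma_{M,T})$. If both are true, then $\sigma_{M,T}\vee b_n=\hat\sigma_{M,T}O_{\mathrm P}(1)$.

NOTE. Assumption A2 serves only to secure the existence of $\hat\theta_M$, which it does by compactness when $\Theta_M=\mathbb R^{p_M}$. Being an interior minimizer, $\hat\theta_M$ is the stationary point of Assumption A3. The upper bound on the eigenvalues in Assumption A4 will not be used.

LEMMA 1. *Under Assumptions* A1–A4, $Q_M-\hat Q_M=O_{\mathrm P}(b_n)$ *for every $M\in\mathcal M$.*

The next result contains Theorem 1 and Lemma 1 of [7].

THEOREM 1. *Let Assumptions* A1–A6 *hold. Then, with probability tending to one, $\tilde M\in\mathcal T$ and $\mathcal F(\tilde M)=\mathcal T$. In particular, the probability that $M_0$ is a true model of minimum dimension tends to one.*

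Lemma 1 is proved in Section 6.1 and Theorem 1 in Section 6.2. Theorem 2 of [7] is a consequence, as shown in Section 6.3.

THEOREM 2. *In the setting of Section* 2.3, *let Assumptions* A1–A6 *hold. Then, with probability tending to one, $M_0^\dagger$ is true and all of its proper submodels are incorrect.*

**4. An example.** We show that Theorem 1 would be false if $\sigma_{M,T}$ were read as the standard deviation of $\hat Q_M-\hat Q_T$, without (2). The example plays no part in the proofs.

Take $n=k^2+k$ observations in two clusters, of sizes $k^2$ and $k$, and let $k\to\infty$. The responses are constant within each cluster, and the cluster totals are

$$S_1=n(1-I),\qquad S_2=nI+Z.$$

Here $I$ is Bernoulli with mean $1/(k+1)$, and $Z$ is independent of $I$ and equals $\pm1$ with equal probabilities. Every response has mean $1$. The true model $T$ has mean $t$ in both clusters. The incorrect model $M$ has mean $t$ in the first cluster and $-t$ in the second. Both are fitted by least squares over $t\in\mathbb R$.

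Each lack of fit has the form $|y|^2-n\hat\theta^2+n(t-\hat\theta)^2$, with

$$\hat\theta_T=\frac{S_1+S_2}{n},\quad \theta_T=1,\qquad \hat\theta_M=\frac{S_1-S_2}{n},\quad\theta_M=\frac{k-1}{k+1}.$$

The Hessians equal $2n$. The gradients $g_T=-2Z$ and $g_M=4nI-4k+2Z$ have mean zero, and they are $O_{\mathrm P}(\sqrt n)$ because $\mathrm P(I=1)\to0$. Both estimators lie in $[-2,2]$. Hence Assumptions A1–A4 hold with $B_M=B_T=5$, $a_n=n$ and $\gamma=1/2$, so that $b_n=1$. Moreover,

$$\Delta_{M,T}=n(1-\theta_M^2)=\frac{4k^2}{k+1},\qquad \hat Q_M-\hat Q_T=\frac{4S_1S_2}{n}=4(1-I)Z.\tag{3}$$

The standard deviation of the fitted difference tends to $4$. With this as the scale, Assumptions A5 and A6 hold for $c_n=\log n$ and $\hat\sigma\equiv4$. Yet (3) gives $\mathrm P(\hat Q_M<\hat Q_T)\to1/2$. On that event $\tilde M=M$ and, as the two models have the same dimension, $M_0=M$.

**5. Concluding remarks.** The proof contains one analytic estimate, Lemma 1, and for true models this estimate is itself a special case of the theorem. Indeed, let the candidates be a true model $T$ and the model $S$ of dimension zero obtained by fixing the parameter at $\theta_T$. Then $\sigma_{S,T}=0$, and we may take $\hat\sigma\equiv b_n$. The fence selects $S$ exactly when $Q_T-\hat Q_T\le c_nb_n$. This event has probability tending to one for every $c_n\to\infty$ if and only if $Q_T-\hat Q_T=O_{\mathrm P}(b_n)$.

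Third derivatives enter only through (4) below. The results therefore remain valid for a lack of fit of class $C^2$ that satisfies (4) and the other assumptions. We have not treated the adaptive fence, for which [7] gives a separate theorem under different assumptions.

**6. Proofs.** We abbreviate "with probability tending to one" to w.p. $\to1$.

6.1. *Proof of Lemma* 1. Drop the subscript $M$. Let $U_n$ be the closed ball about $\theta$ of radius $r_n=a_n^{(\gamma-1)/2}\to0$. By Assumptions A1 and A4, $g=O_{\mathrm P}(a_n^\gamma)=o_{\mathrm P}(a_nr_n)$. By Assumption A4 and the mean value theorem,

$$\sup_{t\in U_n}\|H(t)-\mathrm E\{H(\theta)\}\|=O_{\mathrm P}(a_nr_n+a_n^\gamma)=o_{\mathrm P}(a_n).\tag{4}$$

Hence there is a constant $\kappa>0$ such that, w.p. $\to1$,

$$|g|<\kappa a_nr_n\qquad\text{and}\qquad\lambda_{\min}\{H(t)\}\ge2\kappa a_n\ \text{ for all }t\in U_n.\tag{5}$$

Fix a sample for which (5) holds, and let $\theta+h$ minimize $Q(\cdot)$ over $U_n$. Taylor's theorem gives

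$$0\le Q(\theta)-Q(\theta+h)\le|g|\,|h|-\kappa a_n|h|^2.\tag{6}$$

The two ends of (6) yield $|h|\le|g|/(\kappa a_n)<r_n$. Thus $\theta+h$ is interior to $U_n$, so it is stationary, and it equals $\hat\theta$ by Assumption A3. The middle term of (6) is therefore $Q-\hat Q$, and it is at most $|g|\,|h|\le|g|^2/(\kappa a_n)=O_{\mathrm P}(b_n)$. $\square$

6.2. *Proof of Theorem* 1. Fix $T\in\mathcal T$ and $M\ne T$, and drop the subscripts on $\Delta$, $\sigma$ and $\hat\sigma$. By Lemma 1 and (2),

$$\hat Q_M-\hat Q_T=\Delta+O_{\mathrm P}(\sigma+b_n).$$

If $M$ is true, then $\Delta=0$, and the right side is $\hat\sigma O_{\mathrm P}(1)$ by Assumption A6. Since $c_n\to\infty$, we have $M\in\mathcal F(T)$ w.p. $\to1$. If $M$ is incorrect, then Assumptions A5 and A6 give

$$\hat Q_M-\hat Q_T-c_n\hat\sigma=\Delta+O_{\mathrm P}(c_n\sigma)=\Delta\{1+o_{\mathrm P}(1)\}$$

with $\Delta>0$, so $M\notin\mathcal F(T)$ w.p. $\to1$. There are finitely many pairs, and $T\in\mathcal F(T)$ always. Hence, w.p. $\to1$,

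$$\mathcal F(T)=\mathcal T\qquad\text{for every }T\in\mathcal T.\tag{7}$$

Now $\tilde M$ belongs to every fence, because it has the smallest $\hat Q$. As $\mathcal T$ is nonempty, (7) forces $\tilde M\in\mathcal T$. Taking $T=\tilde M$ in (7) gives $\mathcal F(\tilde M)=\mathcal T$, so $M_0$ is a member of $\mathcal T$ of least dimension. $\square$

6.3. *Proof of Theorem* 2. By construction, $M_0^\dagger$ lies in $\mathcal F(\tilde M)$, and no candidate obtained from it by deleting one term does. Suppose that $\mathcal F(\tilde M)=\mathcal T$, which holds w.p. $\to1$ by Theorem 1. Then $M_0^\dagger$ is true. If it had a true proper submodel, deleting one term outside that submodel would leave a true model, hence a member of $\mathcal F(\tilde M)$. This is a contradiction. $\square$
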